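# Quasi-concave functions on meet-semilattices via fixed points

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $\mathcal S$ be an intersection-closed family of subsets of a finite set. Kempner and Muchnik proved that the quasi-concave functions on $\mathcal S$ are exactly the minima of monotone linkage functions. They also proved that, given such a linkage function and the closure operator of $\mathcal S$, their Chain Algorithm finds the least element of every upper level set. We give short, self-contained proofs of both theorems in their original generality, by viewing the sets of value above a threshold as fixed points of a monotone operator. The representation theorem then reduces to an exchange of two minima, and the correctness of the algorithm to the preservation of one inclusion.

*Keywords:* Closure operator; Fixed point; Greedy algorithm; Monotone linkage function; Quasi-concave function; Semilattice

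## 1. Introduction

A basic question of combinatorial optimization is which set functions can be optimized greedily, and over which families of feasible sets. One answer comes from the monotone linkage functions of Mullat [11]. On the family of all subsets of a finite set, the minima of these functions are precisely the quasi-concave set functions [7,9]. A greedy procedure maximizes them [7] and finds a nested chain of local maximizers [10].

Kempner and Muchnik [8] carried this theory over to meet-semilattices, which arise, for example, in formal concept analysis [3]. Their two main results are a representation theorem and the correctness of the Chain Algorithm. We reprove both, keeping their numbering (Theorems 1–3 and Corollary 4).

In [8] the linkage function is defined by cases, its monotonicity is checked by cases, and the representation follows from two inequalities between chosen optimizers. Kempner and Levit [6] use the same scheme on other set systems. The analysis of the algorithms in [8] takes three least-counterexample arguments. The shortest related analysis known to us is that of Eppstein [2, Theorem 1 and Lemma 8], which treats the family of all subsets in complementary notation. It first constructs the target set as a union, and then shows that the greedy procedure cannot pass it.

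Our proofs work with thresholds. We define the linkage between $x$ and $X$ as the first threshold at which $x$ enters the closure of $X$. It is monotone because closures are, and the representation becomes a one-line computation. To analyze the algorithms, we compare the current set with an arbitrary feasible set. No target has to be constructed beforehand, quasi-concavity is not needed, and all levels are handled by the same argument.

The ingredients are known. Iteration to a least fixed point is the finite case of the Knaster–Tarski theorem [14]. The fact that a greedy step cannot cross a better solution is standard for monotone systems and graph cores [1,2,11]. For the family of all subsets, the closure operator at a fixed threshold appears in Shota and Haraguchi [13]. Encoding a chain of closure operators by a numerical function is familiar from graded consequence relations [4], and the function obtained here is the one of [8] in another form. Our contribution is the shorter derivation, which uses none of these works as a lemma.

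Section 2 contains the definitions and the representation theorem. Section 3 treats the algorithms. Section 4 answers a question from [8] by reducing closure construction to maximization.

## 2. Preliminaries

Let $E$ be a finite set. A family $\mathcal S\subseteq 2^E$ is a *(meet-)semilattice* if it is closed under pairwise intersection. We assume that $\mathcal S$ has a member other than $E$, since otherwise there is nothing to represent or maximize. A real function $F$ on $\mathcal S-\{E\}$ is *quasi-concave* if

$$F(A\cap B)\ge\min\{F(A),F(B)\}\quad\text{for all }A,B\in\mathcal S-\{E\}. \tag{1}$$

A *monotone linkage function* is a map $\pi:E\times2^E\to\mathbf R$ such that $\pi(x,X)\ge\pi(x,Y)$ whenever $X\subseteq Y$. It *represents* $F$ if

$$F(X)=\min_{x\in E-X}\pi(x,X)\quad\text{for all }X\in\mathcal S-\{E\}. \tag{2}$$

Neither condition involves $E$ as a feasible set. We may therefore adjoin $E$ to $\mathcal S$ and put $F(E)=+\infty$, and we do so throughout. Then (1) and (2) extend to all of $\mathcal S$. We write $U$ for the non-empty finite set of values of $F$ on $\mathcal S-\{E\}$.

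Given a monotone linkage function $\pi$ and a real number $u$, put

$$J_u(X)=X\cup\{x\in E:\pi(x,X)\le u\}.$$

This operator is monotone: $X\subseteq Y$ implies $J_u(X)\subseteq J_u(Y)$. If $\pi$ represents $F$, then (2) says that, for $X\in\mathcal S$,

$$J_u(X)=X\iff F(X)>u. \tag{3}$$

**Theorem 1.** *A function $F$ on a semilattice $\mathcal S\subseteq 2^E$ is quasi-concave if and only if it is represented by a monotone linkage function.*

**Proof.** Suppose that $\pi$ represents $F$, and let $A,B\in\mathcal S$. For every $u<\min\{F(A),F(B)\}$ we have

$$J_u(A\cap B)\subseteq J_u(A)\cap J_u(B)=A\cap B,$$

so $F(A\cap B)>u$ by (3). This gives (1).

Conversely, let $F$ be quasi-concave. For $X\subseteq E$, $x\in E$ and $u\in U$, define

$$\tau_u(X)=\bigcap\{B\in\mathcal S: X\subseteq B,\ F(B)>u\},\qquad \pi(x,X)=\min\{u\in U: x\in\tau_u(X)\}.$$

The minimum exists because $\tau_{\max U}(X)=E$. Since $\tau_u(X)$ grows with $X$, the function $\pi$ is a monotone linkage function.

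By (1), $\tau_u(X)$ itself has value greater than $u$, so it is the least such member of $\mathcal S$ containing $X$. Hence a set $X\in\mathcal S-\{E\}$ satisfies $\tau_u(X)=X$ exactly when $F(X)>u$. Exchanging the minima over $x$ and $u$, we obtain

$$\min_{x\in E-X}\pi(x,X)=\min\{u\in U:\tau_u(X)\ne X\}=\min\{u\in U:u\ge F(X)\}=F(X).\qquad\square$$

## 3. Minimal maximizers of quasi-concave functions

In this section $\pi$ is any monotone linkage function and $F$ is given by (2). The *closure* $\tau(X)$ of $X\subseteq E$ is the intersection of all members of $\mathcal S$ containing $X$. It is the least such member, and it grows with $X$.

The least element of a family of sets, when it exists, is called its *null*. The *upper level semilattices* of $F$ are the non-empty families

$$\mathcal L_a=\{B\in\mathcal S-\{E\}:F(B)\ge a\},\qquad a\in U.$$

The *minimal maximizer* of $F$ is the null of $\mathcal L_{\max U}$. The existence of these nulls will come out of the proof of Theorem 3.

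The first algorithm of [8], which goes back to a procedure of Mullat [12], reads as follows in our notation. The original stops when $A=E$ or when no $x\in E-A$ has $\pi(x,A)\le u$. Together these conditions say that $J_u(A)=A$.

**The Level-Set Algorithm** $(u,X)$.

1. Set $A=\tau(X)$.
2. While $J_u(A)\neq A$, set $A=\tau(J_u(A))$.
3. Return $A$.

**Theorem 2.** *Let $\mathcal S\subseteq 2^E$ be a semilattice and let $F$ be represented by a monotone linkage function $\pi$. For every real $u$ and every $X\subseteq E$, the Level-Set Algorithm returns the null of $\{B\in\mathcal S:X\subseteq B,\ F(B)>u\}$. In particular, it returns $E$ exactly when this family has no other member.*

**Proof.** Each pass enlarges $A$, so the algorithm stops, and by (3) its output belongs to the family. Any member $B$ of the family contains the initial set $\tau(X)$. The inclusion $A\subseteq B$ is preserved by each pass, since it implies $\tau(J_u(A))\subseteq\tau(J_u(B))=B$. So $B$ contains the output. $\square$

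The second algorithm of [8] repeatedly raises the threshold to the value just reached.

**The Chain Algorithm** $(E,\mathcal S)$.

1. Set $\Gamma_0=\tau(\emptyset)$ and $i=0$.
2. While $\Gamma_i\ne E$, set $\Gamma_{i+1}=\text{Level-Set}(F(\Gamma_i),\Gamma_i)$ and increase $i$ by one.
3. Return $\Gamma_0,\dots,\Gamma_{i-1}$.

**Theorem 3.** *Let $\mathcal S\subseteq 2^E$ be a semilattice and let $F$ be represented by a monotone linkage function $\pi$. The Chain Algorithm returns a chain $\Gamma_0\subset\Gamma_1\subset\dots\subset\Gamma_p$ whose members are exactly the distinct nulls of the upper level semilattices. More precisely, for $a\in U$ the null of $\mathcal L_a$ is the first $\Gamma_i$ with $F(\Gamma_i)\ge a$.*

**Proof.** By Theorem 2, the sets $\Gamma_i$ and their values increase strictly until some $\Gamma_{p+1}=E$, whose value is $+\infty$.

Fix $a\in U$, and let $i$ be the first index with $F(\Gamma_i)\ge a$. Every $B\in\mathcal L_a$ contains $\Gamma_0$. If $j<i$ and $B$ contains $\Gamma_j$, then $B$ contains $\Gamma_{j+1}$ by Theorem 2, because $F(B)\ge a>F(\Gamma_j)$. Thus every $B\in\mathcal L_a$ contains $\Gamma_i$. In particular $\Gamma_i\neq E$, so $\Gamma_i$ belongs to $\mathcal L_a$ and is its null.

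Each index $i\le p$ arises in this way, namely from $a=F(\Gamma_i)$. $\square$

Taking $a=\max U$ gives the solution of the optimization problem.

**Corollary 4.** *Under the assumptions of Theorem 3, $\Gamma_p$ is the minimal maximizer of $F$ on $\mathcal S-\{E\}$.*

For the running time, suppose that one evaluation of $\tau$ costs at most $T$ and one evaluation of $\pi$ at most $P$. Each call of the Level-Set Algorithm resumes from the output of the previous call, and every call and every pass enlarges the current set. So there are at most $|E|$ calls and at most $|E|$ passes in total. This gives the bound $O(|E|(T+P|E|))$ of [8].

## 4. Closure construction

The bound above is polynomial whenever $\tau$ and $\pi$ can be evaluated in polynomial time. Kempner and Muchnik [8, Section 5] ask whether, conversely, efficient maximization yields efficient closure construction. It does, provided that the maximization algorithm accepts an arbitrary monotone linkage function as input.

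**Proposition 5.** *Suppose that an algorithm, given an evaluation oracle for any monotone linkage function, returns some maximizer of the function (2) on $\mathcal S-\{E\}$. Then $\tau(X)$ can be found for any $X\subseteq E$ with $|E|$ calls of this algorithm, on linkage functions computable in $O(|E|)$ time.*

**Proof.** For $z\in E$, let $\pi_z(x,Y)=0$ if $x\in X$ or $z\in Y$, and let $\pi_z(x,Y)=1$ otherwise. This is a monotone linkage function. The function it represents equals $1$ at $Y\in\mathcal S-\{E\}$ if $X\subseteq Y$ and $z\notin Y$, and equals $0$ otherwise. Hence $z\notin\tau(X)$ exactly when the returned maximizer contains $X$ and omits $z$. $\square$

## 5. Conclusions

On a semilattice of subsets of a finite set, the theorems of Kempner and Muchnik come from describing the condition $F(X)>u$ as a fixed-point equation. A linkage function supplies the monotone operator $J_u$, and a quasi-concave function supplies the closure operator $\tau_u$, from which a linkage function can be read off. The Level-Set Algorithm computes $\tau_u$ from $J_u$ and $\tau$. The Chain Algorithm lists the sets other than $E$ through which $\tau_u(\emptyset)$ passes as the real threshold $u$ increases.

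## References

[1] V. Batagelj, M. Zaveršnik, Generalized cores, arXiv:cs/0202039, 2002.

[2] D. Eppstein, Decremental greedy polygons and polyhedra without sharp angles, arXiv:2507.04538, 2025.

[3] B. Ganter, R. Wille, Formal Concept Analysis, Springer, 1999.

[4] G. Gerla, Graded consequence relations and fuzzy closure operators, J. Appl. Non-Classical Logics 6 (1996) 369–379.

[5] Y. Kempner, V.E. Levit, Correspondence between two antimatroid algorithmic characterizations, Electron. J. Combin. 10 (2003) R44. (An earlier Chain Algorithm, for antimatroids.)

[6] Y. Kempner, V.E. Levit, Duality between quasi-concave functions and monotone linkage functions, arXiv:0808.3244, 2008.

[7] Y. Kempner, B. Mirkin, I. Muchnik, Monotone linkage clustering and quasi-concave functions, Appl. Math. Lett. 10 (4) (1997) 19–24.

[8] Y. Kempner, I. Muchnik, Quasi-concave functions on meet-semilattices, Discrete Appl. Math. 156 (2008) 492–499.

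[9] A. Malishevski, Properties of ordinal set functions, in: Qualitative Models in the Theory of Complex Systems, Nauka, Moscow, 1998 (in Russian).

[10] B. Mirkin, I. Muchnik, Layered clusters of tightness set functions, Appl. Math. Lett. 15 (2002) 147–151.

[11] J. Mullat, Extremal subsystems of monotone systems: I, II, Automat. Remote Control 37 (1976) 758–766, 1286–1294.

[12] J. Mullat, A fast algorithm for finding matching responses in survey data table, Math. Soc. Sci. 30 (1995) 195–205.

[13] K. Shota, K. Haraguchi, Fast enumeration of minimal removable sets in monotone systems with application to core collapse analysis, arXiv:2606.26639, 2026.

[14] A. Tarski, A lattice-theoretical fixpoint theorem and its applications, Pacific J. Math. 5 (1955) 285–309.
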